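\documentclass[peerreview]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\defeq}{\stackrel{\triangle}{=}}
\newcommand{\occ}{\mathrm{occ}}
\newcommand{\Ex}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\def\qed{\hfill $\Box$}

\begin{document}
\title{Bounds on Encoder Memory of Capacitive Crosstalk Avoidance Codes with Stateless Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A capacitive crosstalk avoidance code keeps two $k$-bit patterns $p \ne q$ from following each other on the same lines of an $n$-line bus. Wadayama and Izumi achieved a rate $\alpha(p,q)$ with a stateless decoder and an encoder that stores the whole previous word. This paper studies how far these $n$ bits of {\em encoder memory} can be reduced as $n\to\infty$. For the pair $({\tt 10},{\tt 01})$, it is proved that every rate above the stateless rate $0.6942$ needs memory linear in $n$, and that the rate $\alpha\simeq 0.8325$ needs more than $0.58n$ bits. For long patterns ($n\to\infty$, then $k\to\infty$) the answer is sharp. For all pairs, $(1+o(1))k\mu n$ bits are necessary and sufficient for the rate $\alpha(p,q)$, where $\mu=\Theta(2^{-k})$ is explicit. For balanced pairs of long patterns, which include all complementary pairs and almost all pairs, the limiting trade-off between memory and rate is found in closed form for redundancy up to $0.217\mu$ nats per line, and within a factor $1.8$ otherwise. The lower bounds hold for all decoders without look-ahead. A decoder that also sees the preceding and the following word reduces the encoder memory for the rate $\alpha(p,q)$ to $O(2^{-k})n$ bits.
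\end{abstract}

\section{Introduction}

Neighboring lines of an on-chip bus are capacitively coupled, and a line settles late when its neighbors switch in the opposite direction. Crosstalk avoidance codes remove the worst of these events at the price of extra lines \cite{SS}. In the formulation of Wadayama and Izumi \cite{WI}, two $k$-bit patterns $p$ and $q$ are fixed, and no $k$ adjacent lines may change from one of them to the other. The pair $({\tt 10},{\tt 01})$ gives forbidden transition coding (FTC), and $({\tt 101},{\tt 010})$ gives forbidden overlap coding.

Victor and Keutzer \cite{VK} showed that the best asymptotic rate of FTC with no state at either end is $\log_2\phi\simeq0.6942$, where $\phi$ is the golden ratio. Wadayama and Izumi kept the decoder stateless, which confines a bus error to one message, and let the encoder store the previous word. They achieved a rate $\alpha(p,q)$, which is about $0.8325$ for FTC, and they motivated the one-word encoder by its low hardware cost. The schemes in \cite{NK} and \cite{HW} also use whole past words. These works leave open what an encoder can do with more than one state but far fewer than $2^n$.

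This paper bounds the least number $\sigma(R)$ of state bits per line that an encoder of rate $R$ needs when $n\to\infty$. Everything that the encoder carries from one clock cycle to the next is counted, including the previous word if the encoder reads it. The results are as follows.
\begin{itemize}
\item For FTC, $\sigma(R)\ge 3.27(R-\log_2\phi)$ and $\sigma(\alpha)>0.58$ (Corollary \ref{cor:ftc}). The memory of the encoder in \cite{WI} therefore cannot even be halved without a loss of rate.
\item For arbitrary pairs $p\ne q$ with $k\to\infty$, we have $\sigma(\alpha)=(1+o(1))k\mu$, where $\mu$ is the density of clumps of $p$ and $q$ in a random word. More generally, $\sigma(R)=(1+o(1))\mu\log_2(\mu/(1-R))$ when $R\le\alpha$ and $1-R=o(2^{-k})$ (Theorem \ref{th:all}).
\item For balanced pairs with $k\to\infty$ and redundancy $r\mu$ nats per line, the limit of $\sigma/\mu$ is given in closed form for fixed $0<r\le0.217$. The memory becomes linear in $n$ at the threshold $r=1/2$. Between these values of $r$, our bounds differ by a factor less than $1.8$ (Theorem \ref{th:exact}).
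\item For long patterns, a decoder with a window of three words saves a factor of order at least $k$ in encoder memory at the rate $\alpha$ (Theorem \ref{th:look}). Knowledge of past words alone saves nothing asymptotically (Theorem \ref{th:triple}).
\end{itemize}
The constructions are existence proofs, and no claim is made about their circuit size.

To our knowledge, no lower bound growing with $n$ was known for the number of encoder states in this problem. The closest general work is that of Marcus and Roth \cite{MR} on state counts of constrained encoders. Their basic bound is the least possible maximum entry of an approximate eigenvector, and it equals one here whenever a code with a stateless decoder exists.

Several of our tools are borrowed. Parallel tracks of fixed empirical type, separated by merging strips, were used by Halevy and Roth \cite{HR} and by Tal, Etzion and Roth \cite{TER} to approach two-dimensional capacities. We add the type covering argument \cite{CK} to compress the state, and obtain the decoder by random coloring as in \cite{Feige}. Our encoder for long patterns acts like a Bloom filter \cite{Bloom}, whose optimal cost of $\log_2(1/\epsilon)$ bits per key is due to Carter et al.\ \cite{Carter}. Their lower bound does not apply directly, because an encoder chooses the sets that it will have to remember. The exact converse handles this freedom with the Csisz\'ar sum identity \cite{CK78}. The look-ahead construction uses the set disjointness protocol of H{\aa}stad and Wigderson \cite{HaW}.

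\section{Preliminaries}

This section collects the notation and the standard facts used in the proofs.

\subsection{Notation}

We write $[1,N]$ for $\{1,\ldots,N\}$. Entropy $H$ and mutual information $I$ are measured in nats. For a random binary word $X$ of length $n$, let
\[
D(X)\defeq n\ln2-H(X),\qquad D(X|S)\defeq n\ln 2-H(X|S).
\]
These are the divergence and the conditional divergence from the uniform law $\nu$. For a weight $w\ge0$ that is positive on the support of $X$, the Gibbs inequality states that
\begin{equation}\label{gibbs}
H(X)+\Ex\ln w(X)\le\ln\sum_x w(x).
\end{equation}
Since $\ln t\le t-1$, it implies
\begin{equation}\label{gibbs2}
D(X)-\Ex\ln w(X)\ge 1-\sum_x\nu(x)w(x).
\end{equation}
If an event has probability $u$ under $P$ and $v$ under $Q$, data processing gives
\begin{equation}\label{dp}
\mathrm{KL}(P\|Q)\ge u\ln(u/v)-u+v .
\end{equation}

\subsection{Types and local lemma}

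Let $(U,V)$ have a fixed rational law on a finite set, and let $N$ be a multiple of its denominators. The set of sequences of length $N$ with empirical law $P_U$ is denoted by $T_U$. Two sequences {\em match} if their joint empirical law is $P_{UV}$. Then $|T_U|=e^{NH(U)+O(\ln N)}$, and each member of $T_U$ matches the same number $e^{NH(V|U)+O(\ln N)}$ of members of $T_V$ \cite[Ch.~2]{CK}.

Consider events determined by finitely many independent variables. Two events are {\em neighbors}, written $\sim$, if they use a common variable. Let $G$ be the event that none of $B_1,\ldots,B_N$ occurs, and suppose that $\Pr(B_j)\le x_j\prod_{i\ne j,\,B_i\sim B_j}(1-x_i)$ with $0\le x_j<1$. The Lov\'asz local lemma, in the form of \cite[Theorems 1.1 and 2.1]{HSS}, gives $\Pr(G)\ge\prod_j(1-x_j)$ and $\Pr(F|G)\le\Pr(F)\prod_{B_j\sim F}(1-x_j)^{-1}$ for every event $F$. The choice $x_j=(1+4du)\Pr(B_j)$ yields the following version.

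\begin{lemma}\label{lll}
Suppose that each $B_j$ has probability at most $u$, that each of $F,B_1,\ldots,B_N$ has at most $d\ge1$ neighbors among the $B_j$, and that $du\le1/4$. Then
\[
-\ln\Pr(G)\le(1+O(du))\sum_j\Pr(B_j),\qquad \Pr(F|G)\le(1+O(du))\Pr(F).
\]
\end{lemma}

\section{Finite state encoders for $(p,q)$-transition free word sequences}

\subsection{Encoder memory}

Fix distinct $p,q\in\{{\tt 0,1}\}^k$ with $k\ge2$. An {\em occurrence} in a word $x$ is a pair $\omega=(i,w)$ with $w\in\{p,q\}$ and $x_i\cdots x_{i+k-1}=w$. The set of occurrences in $x$ is $\occ(x)$. Put $(i,p)^*\defeq(i,q)$ and $(i,q)^*\defeq(i,p)$, and apply $*$ to sets elementwise. Two words $x,y$ are {\em transition free} if $\occ(x)^*\cap\occ(y)=\emptyset$.

Let $N(p,q,n)$ be the number of ordered transition free pairs of length $n$. It is submultiplicative in $n$. The rate achieved in \cite{WI} is
\begin{equation}\label{alpha}
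\alpha=\alpha(p,q)\defeq\lim_{n\to\infty}\frac{\log_2N(p,q,n)}{n}-1=\inf_n\frac{\log_2N(p,q,n)}{n}-1<1 .
\end{equation}
For FTC, it equals $\log_2(3+\sqrt{17})-2$.

\begin{definition}[$(n,M,K)$ code]
An $(n,M,K)$ code has $K$ states. In state $s$, a message $m\in[1,M]$ produces a word ${\cal E}(m,s)\in\{{\tt 0,1}\}^n$ and a next state ${\cal T}(m,s)$. The words ${\cal E}(m,s)$ and ${\cal E}(m',{\cal T}(m,s))$ must be transition free for all $m,m',s$. The code is {\em instantaneous} if ${\cal E}(\cdot,s)$ is injective for every $s$. It has a {\em stateless decoder} if some function ${\cal D}$ satisfies ${\cal D}({\cal E}(m,s))=m$ for all $m,s$.
\end{definition}

The encoders of \cite{WI} have ${\cal T}={\cal E}$ and $K\le2^n$. If some decoder recovers each message from the current and earlier words, then the code is instantaneous once its unreachable states are deleted.

\begin{definition}[Encoder memory]
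A pair $(R,\sigma)$ is {\em achievable} if, for every $\eta>0$, there are codes of arbitrarily large length $n$ with stateless decoders such that $\log_2M\ge(R-\eta)n$ and $\log_2K\le(\sigma+\eta)n$. The least such $\sigma$ is denoted by $\sigma(R)$, with $\sigma(R)=\infty$ if there is none.
\end{definition}

Codes can be placed side by side with a constant {\em separator} of $2k$ lines between them. Its first $k$ lines carry the complement of the last bit of $p$, and its last $k$ lines carry the complement of the first bit of $p$. A window of $k$ lines inside the separator never changes. A window that overlaps it only partly has the wrong first or last bit to equal $p$. Thus no violation involves a separator. The numbers of messages and of states multiply under this operation, so the closed set of achievable pairs is convex.

\subsection{Encoder memory and admissible triples}

\begin{definition}[Admissible triple]
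A triple $(X,S,Y)$ of finitely valued random variables is {\em admissible of length $n$} if $X$ and $Y$ are words of length $n$ with the same law, are conditionally independent given $S$, and are transition free with probability one.
\end{definition}

Let $A(s)$ be the union of $\occ(x)$ over all $x$ with $P_{XS}(x,s)>0$. We say that $s$ {\em reserves} these occurrences. By conditional independence, with probability one,
\begin{equation}\label{reserve}
\occ(X)\subseteq A(S),\qquad \occ(Y)\cap A(S)^*=\emptyset .
\end{equation}

\begin{theorem}\label{th:triple}
(a) Every instantaneous $(n,M,K)$ code yields an admissible triple of length $n$ with $H(Y|S)=\ln M$ and $I(X;S)\le\ln K$.

(b) For every admissible triple of length $n$, the pair
\[
\left(\frac{H(Y|S)}{(n+2k)\ln2},\ \frac{I(X;S)}{(n+2k)\ln2}\right)
\]
is achievable.
\end{theorem}

\noindent(Proof of Theorem \ref{th:triple})
For (a), feed the encoder independent uniform messages, and start it from a stationary law of the resulting chain of states. Let $X$ be one output, $S$ the state that follows it, and $Y$ the next output. This triple is admissible. Injectivity gives $H(Y|S)=\ln M$, and $I(X;S)\le H(S)\le\ln K$.

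For (b), consider the pairs of laws $(P_{XS},P_{SY})$ with supports inside the given ones, a common $S$-marginal, and $P_X=P_Y$. They form a rational polytope, so by continuity we may assume that both laws are rational. Use $N$ tracks of $n$ lines, each followed by a separator. The bus words will be members of $T_X=T_Y$.

A uniformly random member of $T_S$ matches a given member of $T_X$ with probability $e^{-NI(X;S)+O(\ln N)}$. By a union bound over $T_X$, there are $K\le e^{NI(X;S)+O(\ln N)}$ members of $T_S$ such that every member of $T_X$ matches one of them. These are the states.

Under $P_{SY}$, each state matches $L=e^{NH(Y|S)+O(\ln N)}$ members of $T_Y$. Color $T_Y$ independently and uniformly with $M=\max\{1,\lfloor L/N^2\rfloor\}$ colors. The probability that the matches of some state miss some color is at most $KMe^{-N^2}$, which is less than one for large $N$. Fix a coloring without such a miss, and use it as the decoder.

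In state $\mathbf s$, the encoder sends a word of color $m$ that matches $\mathbf s$ under $P_{SY}$. It then moves to a state that matches this word under $P_{XS}$. On each track, two consecutive words $x,y$ and the state symbol $s$ between them satisfy $P_{XS}(x,s)P_{SY}(s,y)>0$. Hence $x$ and $y$ are transition free. \qed

In particular, $\sigma(R)$ is unchanged if all instantaneous codes are admitted. Every lower bound below thus holds for all decoders without look-ahead.

\section{Encoder memory for $({\tt 10,01})$-transition free word sequences}

For FTC, the reduction gives a bound at every length. Let $\lambda(z)\defeq(z+\sqrt{z^2+4})/2$.

\begin{theorem}\label{th:ftc}
Let $0<\beta<1$ and $a,b>0$ satisfy $a^\beta b^{1-\beta}\ge1$. Every instantaneous $(n,M,K)$ code for $({\tt 10},{\tt 01})$ satisfies $M\le2K^\beta c^{\,n-1}$, where
\[
c\defeq\max\left\{(1+b)^{1-\beta},\ \lambda(a)^\beta\lambda(b)^{1-\beta},\ (1+a)^\beta\right\}.
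\]
\end{theorem}

\noindent(Proof of Theorem \ref{th:ftc})
Take the triple of Theorem \ref{th:triple}(a). We have
\[
\ln M=H(Y|S)\le H(Y)=H(X)\le H(X|S)+\ln K .
\]
Since $\Ex|\occ(X)|=\Ex|\occ(Y)|$ and $\beta\ln a+(1-\beta)\ln b\ge0$, it follows that
\begin{equation}\label{ftc1}
\ln M-\beta\ln K\le\beta\bigl(H(X|S)+\Ex|\occ(X)|\ln a\bigr)+(1-\beta)\bigl(H(Y|S)+\Ex|\occ(Y)|\ln b\bigr).
\end{equation}
By (\ref{gibbs}) and (\ref{reserve}), the right side is at most $\max_s\ln(V_s^\beta W_s^{1-\beta})$, where
\[
V_s\defeq\sum_{x:\ \occ(x)\subseteq A(s)}a^{|\occ(x)|},\qquad
W_s\defeq\sum_{y:\ \occ(y)\cap A(s)^*=\emptyset}b^{|\occ(y)|}.
\]
Each sum has the form $(1\ 1)Q_1\cdots Q_{n-1}(1\ 1)^T$ with $2\times2$ matrices $Q_i$ of unit diagonal. It is therefore at most $2\prod_i\|Q_i\|$ in the spectral norm.

Suppose that $s$ reserves $j\in\{0,1,2\}$ occurrences at position $i$. Then $Q_i$ has $j$ off-diagonal entries equal to $a$ in $V_s$, and $2-j$ off-diagonal entries equal to $b$ in $W_s$. The remaining off-diagonal entries are zero. A matrix of this kind with $0$, $1$ or $2$ off-diagonal entries equal to $z$ has norm $1$, $\lambda(z)$ or $1+z$, respectively. The cases $j=0,1,2$ give the three terms in the definition of $c$. Hence $V_s^\beta W_s^{1-\beta}\le2c^{\,n-1}$. \qed

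\begin{corollary}\label{cor:ftc}
For $({\tt 10},{\tt 01})$ and $\log_2\phi\le R\le\alpha$,
\[
\max\{3.27(R-\log_2\phi),\ 6R-4.413\}\le\sigma(R)\le7.24(R-\log_2\phi).
\]
Moreover, $0.58<\sigma(\alpha)\le1$.
\end{corollary}

\noindent(Proof of Corollary \ref{cor:ftc})
With $a=b=1$ and $\beta=1-\log_2\phi<0.3058$, we get $c=\phi$. Thus
\begin{equation}\label{fib}
M\le2\phi^{\,n-1}K^{1-\log_2\phi},
\end{equation}
which gives the first lower bound.

Next take $\beta=1/6$, $a=2.4$ and $b=0.84$, so that $ab^5>1.003$. Here $(1+b)^5<21.1$, $\lambda(a)<2.76205$ and $\lambda(b)<1.50462$. These values give $c^6<21.3<2^{4.413}$, which proves the second lower bound. At $R=\alpha>0.8325$ it exceeds $0.58$.

The upper bounds follow by convexity from the achievable pairs $(\log_2\phi,0)$ of \cite{VK} and $(\alpha,1)$ of \cite{WI}. \qed

For $K=1$, inequality (\ref{fib}) recovers the stateless rate bound of Victor and Keutzer. It shows that the same rate bound holds for any $2^{o(n)}$ states.

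\section{Encoder memory for general $(p,q)$-transition free word sequences}

From now on, $n$ tends to infinity first with $(p,q)$ fixed. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $k\to\infty$ along an arbitrary sequence of pairs $p\ne q$.

\subsection{Clump density}

Overlapping occurrences come in clumps. As is usual in Poisson approximation \cite{AGG}, we count each clump by its first member.

\begin{definition}[Clump density]
For $w\in\{p,q\}$, let $\mu_w$ be the probability that a uniform word $x$ of length $2k-1$ has $\occ(x)=\{(k,w)\}$. The {\em clump density} is $\mu\defeq\mu_p+\mu_q$.
\end{definition}

For example, the two alternating patterns ${\tt 1010}\cdots$ and ${\tt 0101}\cdots$ have $\mu=2^{-k}$.

\begin{theorem}\label{th:all}
Let $k\to\infty$ along any sequence of pairs $p\ne q$. Then
\[
\sigma(\alpha(p,q))=(1+o(1))\,k\mu .
\]
Furthermore, if $R\le\alpha(p,q)$ and $1-R=o(2^{-k})$, then
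\[
\sigma(R)=(1+o(1))\,\mu\log_2\frac{\mu}{1-R}.
\]
\end{theorem}

We will measure redundancy and memory in units of $\mu$ nats per line. Call $(r,\kappa)$ {\em attainable} if $(1-r\mu/\ln2,\ \kappa\mu/\ln2)$ is achievable, and put
\begin{equation}\label{norm}
\kappa(r)\defeq\frac{\ln2}{\mu}\,\sigma\!\left(1-\frac{r\mu}{\ln2}\right).
\end{equation}
By Theorem \ref{th:triple}, $r$ and $\kappa$ correspond to $D(Y|S)/(\mu n)$ and $I(X;S)/(\mu n)$ for long admissible triples.

Let $\ell\defeq k^2$. A {\em block} is a word of length $\ell+k-1$, so it has $2\ell$ possible occurrences. Let $\pi(\omega)$ be the probability that $\omega$ is the leftmost occurrence in a uniform block. Then $\pi\defeq\sum_\omega\pi(\omega)$ is the probability that the block has an occurrence.

\begin{lemma}\label{clump}
(a) $2^{-k}/6\le\mu\le2^{1-k}$.

(b) $\sum_{(i,w)}|\pi(i,w)-\mu_w|=o(\ell\mu)$. In particular, $\pi=(1+o(1))\ell\mu$.

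(c) For large $k$ and any set $A$ of possible occurrences, a uniform block contains a member of $A$ with probability between $|A|2^{-k}/6$ and $|A|2^{-k}$.
\end{lemma}

\noindent(Proof of Lemma \ref{clump})
Given one occurrence in a uniform sequence, a specified occurrence at distance $j\ge1$ has conditional probability at most $2^{-\min(j,k)}$.

(a) The upper bound is clear. Condition a two-sided uniform sequence on having $p$ at position $0$. The probability of an occurrence at one of the positions $-3,\ldots,-(k+1)$ is at most $\sum_{j=3}^k2^{1-j}+2^{1-k}=1/2$. If there is none, the leftmost occurrence among positions $-2,-1,0$ has no occurrence at the $k-1$ positions before it. Thus $3\mu\ge2^{-k}/2$.

(b) For $i\ge k$, occurrences at positions up to $i-k$ are independent of the occurrence $(i,w)$. Hence $0\le\mu_w-\pi(i,w)\le2\ell4^{-k}$. Each term with $i<k$ is at most $2^{-k}$. The sum is $O(\ell^24^{-k}+k2^{-k})$, which is $o(\ell\mu)$ by (a).

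(c) Let $W$ count the members of $A$ that occur. Then $\Ex W=|A|2^{-k}$ and
\[
\Ex W^2\le\Bigl(1+4\sum_{j\ge1}2^{-j}+2\ell2^{-k}\Bigr)\Ex W\le6\,\Ex W .
\]
Now use $(\Ex W)^2/\Ex W^2\le\Pr(W>0)\le\Ex W$ for nonempty $A$. \qed

\subsection{Encoders with small memory}

In this subsection $n=N\ell+k-1$, and the $N\ell$ starting positions are split into $N$ consecutive {\em segments} of size $\ell$. Let $Z(y)\subseteq[1,N]$ be the set of segments in which an occurrence of $y$ starts. The first encoder remembers all occurrences in the previous word.

\begin{lemma}\label{uniform}
Let $(X,Y)$ be uniform on the transition free pairs of length $n$. Then $H(Y|X)\ge\alpha n\ln2$ and $\Ex|\occ(X)|=O(2^{-k})n$. Moreover, $1-\alpha=O(4^{-k})$ and $\sigma(\alpha)\le(1+o(1))k\mu$.
\end{lemma}

\noindent(Proof of Lemma \ref{uniform})
The first claim follows from (\ref{alpha}) and $H(X)\le n\ln 2$. The pair $(X,Y)$ is obtained from two independent uniform words by excluding a violation at each position. Each violation has probability $u=2\cdot4^{-k}$. Lemma \ref{lll} with $d=\ell+2k$ gives $1-\alpha=O(4^{-k})$. It also gives
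\[
\Pr(\omega\in\occ(X))\le(1+o(1))2^{-k},\qquad\Pr(j\in Z(X))\le(1+o(1))\pi .
\]
The bound on $\Ex|\occ(X)|$ follows.

Put $S=\occ(X)$. The triple $(X,S,Y)$ is admissible, and $H(Y|S)=H(Y|X)$. Let $S_j$ be the part of $S$ in segment $j$. The indicator of $S_j\ne\emptyset$ has entropy at most $(1+o(1))\pi\ln(1/\pi)=(1+o(1))\pi k\ln2$.

The weights $(4\ell)^{-|A|}$ of the nonempty values $A$ of $S_j$ sum to at most one. By (\ref{gibbs}), the entropy of $S_j$ given the indicator is at most $\Ex|S_j|\ln(4\ell)=O(\pi\ln k)$. Thus
\[
I(X;S)\le\sum_jH(S_j)\le(1+o(1))k\mu n\ln2,
\]
and Theorem \ref{th:triple}(b) completes the proof. \qed

The second encoder remembers only a superset of the segments used by the previous word, with false positive rate $\epsilon$. It also makes occurrences rarer by a factor $a$, because each clump costs memory in the next step.

\begin{lemma}\label{bloom}
The following pairs are attainable.

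(a) $\bigl(1-t+t\ln a+o(1),\ t\ln(1/\epsilon)+o(1)\bigr)$, for fixed $0<\epsilon<1$ and $0<a\le1$, where $t=a(1-\epsilon)$.

(b) $\bigl((1+o(1))(\epsilon+2\pi),\ (1+o(1))\ln(1/\epsilon)\bigr)$, where $0<\epsilon<1$ may depend on $k$.

(c) $(1/2+o(1),\ 0)$.
\end{lemma}

\noindent(Proof of Lemma \ref{bloom})
For $s\subseteq[1,N]$, consider the following experiment. Draw a uniform word $y$. Close every segment in $s$, and close each other segment independently with probability $1-a$. The event $E_j=\{j\in Z(y)\}$ has probability $\pi$ and shares bits only with $E_{j-1}$ and $E_{j+1}$. Let $B_j$ be the event that $E_j$ holds and segment $j$ is closed. Let $G_s$ be the event that no $B_j$ occurs. The law of $y$ given $G_s$ is
\begin{equation}\label{kernel}
P(y|s)=\frac{2^{-n}a^{|Z(y)|}}{\Pr(G_s)}\quad\mbox{if } Z(y)\cap s=\emptyset,
\end{equation}
and zero otherwise. Lemma \ref{lll} with $u=\pi$ and $d=5$ gives
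\begin{equation}\label{partition}
-\ln\Pr(G_s)\le(1+o(1))\,\pi\bigl(N-a(N-|s|)\bigr).
\end{equation}

We claim that, uniformly in $s$ and $j\notin s$,
\begin{equation}\label{hit}
\Pr(E_j|G_s)=(a+o(1))\pi .
\end{equation}
Let $F$ be the event that $E_j$ holds and segment $j$ is open. It has probability $a\pi$ and agrees with $E_j$ on $G_s$. Lemma \ref{lll} thus gives the upper bound in (\ref{hit}). For the lower bound, let $G'\supseteq G_s$ exclude only the $B_i$ with $|i-j|\ge2$. Since $F$ is independent of $G'$,
\[
\Pr(F|G_s)\ge\Pr(F\cap G_s|G')\ge a\pi-\Pr\bigl(E_j\cap(E_{j-1}\cup E_{j+1})\,\big|\,G'\bigr),
\]
where $E_0=E_{N+1}=\emptyset$. Only the first $k-1$ positions of a segment share bits with the preceding segment. Hence $\Pr(E_i\cap E_{i+1})\le\pi^2+2k2^{-k}=o(\pi)$. Applying Lemma \ref{lll} to $G'$ proves (\ref{hit}).

Now define a Markov chain on the sets $s$. From $s$, draw $y$ according to (\ref{kernel}). The next state is the union of $Z(y)$ and a fresh random set that contains each segment independently with probability $\epsilon$. In a stationary version of this chain, let $X,S,Y$ be a word, the next state and the next word. This triple is admissible, because $Z(X)\subseteq S$ and $Z(Y)\cap S=\emptyset$.

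Put $\zeta=\Ex|Z(X)|/N=\Ex|Z(Y)|/N$ and $\bar\epsilon=\Ex|S|/N$. By (\ref{hit}) and the update rule,
\[
\zeta=(a+o(1))\pi(1-\bar\epsilon),\qquad\epsilon\le\bar\epsilon\le\epsilon+\zeta\le\epsilon+2\pi .
\]
Equations (\ref{kernel}) and (\ref{partition}) give
\[
D(Y|S)\le N\zeta\ln a+(1+o(1))N\pi\bigl(1-a(1-\bar\epsilon)\bigr).
\]
If $Q$ is the law of the fresh random set, then
\[
I(X;S)\le\Ex\ln\frac{P(S|X)}{Q(S)}=N\zeta\ln(1/\epsilon).
\]
Dividing by $\mu n=(1+o(1))N\pi$ proves (a). Taking $a=1$ proves (b), since the error terms in (\ref{partition}) and (\ref{hit}) do not depend on $\epsilon$.

For (c), let $a=1$ and let $N$ be even. Choose $S$ uniformly from the two halves of $[1,N]$. Given $S$, draw $X$ from $P(\cdot|S^c)$ and, independently, $Y$ from $P(\cdot|S)$. This triple is admissible, $I(X;S)\le\ln2$, and (\ref{partition}) gives $D(Y|S)\le(1+o(1))N\pi/2$. \qed

\subsection{Matching lower bound}\label{sec:blocks}

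Take a long admissible triple that approaches the point $(r,\kappa(r))$. Deleting lines preserves admissibility and increases neither $D(Y|S)$ nor $I(X;S)$. After deleting fewer than $\ell+k-1$ lines, we can split $X$ and $Y$ into disjoint blocks $X_1,\ldots,X_N$ and $Y_1,\ldots,Y_N$. Since $(\ell+k-1)\mu=(1+o(1))\pi$, the triple can be chosen so that
\begin{equation}\label{perblock}
\delta\defeq\frac{D(Y|S)}{N}\le(1+o(1))r\pi,\qquad
\iota\defeq\frac{I(X;S)}{N}\le(1+o(1))\kappa(r)\pi+o(\pi).
\end{equation}
Let $J$ be uniform on $[1,N]$ and independent of the triple, and put $\bar X=X_J$ and $\bar Y=Y_J$. These two blocks have the same law. Let $\bar A$ be the set of occurrences inside block $J$ that $S$ reserves.

\medskip
\noindent(Proof of Theorem \ref{th:all})
Put $r=(1-R)\ln2/\mu$, which tends to zero. The second claim says that $\kappa(r)=(1+o(1))\ln(1/r)$.

We begin with the lower bound. Since $H(X|S)=H(Y)-I(X;S)\ge H(Y|S)-I(X;S)$, subadditivity of entropy gives
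\begin{equation}\label{sub}
D(\bar Y|S,J)\le\delta,\qquad D(\bar X|S,J)\le\delta+\iota .
\end{equation}
Let $\rho$ be the probability that $\bar Y$ has an occurrence. By (\ref{dp}),
\[
\rho\ln(\rho/\pi)-\rho+\pi\le D(\bar Y)\le\delta=o(\pi),
\]
so $\rho=(1+o(1))\pi$.

The block $\bar Y$ avoids $\bar A^*$. Apply (\ref{gibbs2}) given $(S,J)$, with $w$ the indicator of avoiding this set. Together with Lemma \ref{clump}(c), this gives
\[
2^{-k}\,\Ex|\bar A|\le6\delta\le12r\pi .
\]
Now compare the law of $(S,J,\bar X)$ with the law in which $\bar X$ is replaced by an independent uniform block. The event that the block contains a member of $\bar A$ has probability $\rho$ under the first law, by (\ref{reserve}). It has probability at most $12r\pi$ under the second. From (\ref{dp}) and (\ref{sub}),
\[
\delta+\iota\ge\rho\ln\frac{\rho}{12r\pi}-\rho=(1-o(1))\,\pi\ln(1/r).
\]
By (\ref{perblock}), $\kappa(r)\ge(1-o(1))\ln(1/r)$.

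For the upper bound, suppose first that $r\ge k^32^{-k}$. Then $\pi=o(r)$, and Lemma \ref{bloom}(b) with $\epsilon=r/2$ applies. If $r<k^32^{-k}$, then Lemma \ref{uniform} and $R\le\alpha$ give
\[
\kappa(r)\le(1+o(1))k\ln2\le(1+o(1))\ln(1/r).
\]

Finally, at $R=\alpha$ we have $r=O(2^{-k})$ by Lemma \ref{uniform}. The lower bound then gives $\sigma(\alpha)\ge(1-o(1))k\mu$, which matches the upper bound in that lemma. \qed

\section{Exact trade-off for balanced pairs}

We next keep $r$ fixed. The encoder can now afford to change the frequency of the patterns by a constant factor, so a finer converse is needed.

\begin{definition}[Balanced pairs]
A sequence of pairs $(p,q)$ with $k\to\infty$ is {\em balanced} if $\mu_p-\mu_q=o(\mu)$.
\end{definition}

If $q$ is the bitwise complement of $p$, then $\mu_p=\mu_q$ by symmetry. For independent uniform $p$ and $q$, a union bound gives $\Ex[1-2^k\mu_p]\le2k2^{-k}$, and the same holds for $q$. Thus $\mu_p$ and $\mu_q$ are both $(1-o(1))2^{-k}$ for all but a vanishing fraction of pairs.

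For $\beta>0$, define
\[
\Phi_\beta\defeq\frac{\beta^\beta}{(1+\beta)^{1+\beta}},\qquad
\kappa_\beta\defeq\Phi_\beta\ln\left(1+\frac1\beta\right),\qquad
r_\beta\defeq1-\Phi_\beta-\beta\kappa_\beta .
\]
Here $d\Phi_\beta/d\beta=-\kappa_\beta$ and $d\kappa_\beta/d\beta<0$, so $dr_\beta/d\beta=-\beta\,d\kappa_\beta/d\beta>0$. As $\beta$ runs over $(0,0.21]$, the value $r_\beta$ runs over $(0,\bar r]$, where $\bar r\defeq r_{0.21}=0.2174\ldots$

\begin{theorem}\label{th:exact}
The following statements hold along every balanced sequence of pairs.

(a) For fixed $0<\beta\le0.21$, we have $\lim_{k\to\infty}\kappa(r_\beta)=\kappa_\beta$.

(b) For fixed $\bar r\le r\le1/2$, we have $1-2r-o(1)\le\kappa(r)\le1.8(1-2r)+o(1)$.

(c) For fixed $r>1/2$, we have $\kappa(r)=0$ for all large $k$.
\end{theorem}

The lower bounds come from the next lemma.

\begin{lemma}\label{converse}
Fix $r,\beta,z>0$ and $0<\theta<1$, and let
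\begin{equation}\label{psi}
\Psi\defeq\max_{0\le\epsilon\le1}\left\{\theta\,(z\epsilon^\beta)^{1/\theta}+(1-\theta)\left(\frac{1-\epsilon}{z}\right)^{1/(1-\theta)}\right\}.
\end{equation}
Along a balanced sequence, $r+\beta\kappa(r)\ge1-\Psi-o(1)$.
\end{lemma}

\noindent(Proof of Lemma \ref{converse})
Use the blocks of Section \ref{sec:blocks}, and set
\[
U_j\defeq(X_1,\ldots,X_{j-1},Y_{j+1},\ldots,Y_N),\qquad U\defeq(J,U_J).
\]
The differences
\[
H(X_j|U_j)-H(Y_j|U_j)=H(X_{\le j},Y_{>j})-H(X_{<j},Y_{\ge j})
\]
telescope to $H(X)-H(Y)=0$. Therefore
\begin{equation}\label{csiszar}
D(\bar X|U)=D(\bar Y|U).
\end{equation}
Conditional independence and the chain rule give $H(Y|S)=\sum_jH(Y_j|S,U_j)$ and $H(X|S)=\sum_jH(X_j|S,U_j)$. Also $H(X)\ge\sum_jH(X_j|U_j)$. It follows that
\[
\delta=D(\bar Y|U)+I(\bar Y;S|U),\qquad\iota\ge I(\bar X;S|U).
\]
Let $\chi$ be the indicator that a block has an occurrence. Using (\ref{csiszar}) and $\Ex\chi(\bar X)=\Ex\chi(\bar Y)$, we obtain
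\begin{align}
\delta+\beta\iota\ \ge\ &\bigl[\theta D(\bar X|U)+\beta I(\bar X;S|U)-\Ex\chi(\bar X)\ln z\bigr]\nonumber\\
&+\bigl[(1-\theta)D(\bar Y|U)+I(\bar Y;S|U)+\Ex\chi(\bar Y)\ln z\bigr].\label{brackets}
\end{align}

We bound both brackets for each value $u$ of $U$. All probabilities and expectations in this step are conditional on $U=u$. Let $\epsilon_\omega\defeq\Pr(\omega\in\bar A)$. For a block $x$ with leftmost occurrence $\omega$, put $f(x)=\epsilon_\omega$ and $g(x)=1-\epsilon_{\omega^*}$. For a block without occurrences, put $f(x)=g(x)=1$.

By (\ref{reserve}), observing $\bar X=x$ confines $S$ to a set of prior probability $f(x)$. Likewise, observing $\bar Y=y$ confines it to a set of prior probability $g(y)$. Hence
\[
I(\bar X;S|U=u)\ge-\Ex\ln f(\bar X),\qquad I(\bar Y;S|U=u)\ge-\Ex\ln g(\bar Y).
\]
Apply (\ref{gibbs2}) to $\bar X$ with $w=(z^\chi f^\beta)^{1/\theta}$, and to $\bar Y$ with $w=(z^{-\chi}g)^{1/(1-\theta)}$. Both weights equal one on blocks without occurrences. The two brackets are therefore at least
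\[
\theta\sum_\omega\pi(\omega)\left(1-(z\epsilon_\omega^\beta)^{1/\theta}\right)
\quad\mbox{and}\quad
(1-\theta)\sum_\omega\pi(\omega^*)\left(1-\Bigl(\frac{1-\epsilon_\omega}{z}\Bigr)^{1/(1-\theta)}\right).
\]
Balance and Lemma \ref{clump}(b) give $\sum_\omega|\pi(\omega)-\pi(\omega^*)|=o(\pi)$. We may thus replace $\pi(\omega^*)$ by $\pi(\omega)$ at a cost $o(\pi)$ that is uniform in $u$. The two expressions then sum to at least $\pi(1-\Psi)$. Average over $u$ in (\ref{brackets}) and use (\ref{perblock}). \qed

\medskip
\noindent(Proof of Theorem \ref{th:exact})
(a) Put $\epsilon_0=\beta/(1+\beta)$, so that $\Phi_\beta=(1-\epsilon_0)\epsilon_0^\beta$. Lemma \ref{bloom}(a) with $\epsilon=\epsilon_0$ and $a=\epsilon_0^\beta$ shows that $(r_\beta+o(1),\kappa_\beta+o(1))$ is attainable. Applying this to $\beta'<\beta$ and letting $\beta'\to\beta$ gives $\kappa(r_\beta)\le\kappa_\beta+o(1)$.

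For the converse, use Lemma \ref{converse} with $\theta=1/e$ and $z=\Phi_\beta^\theta\epsilon_0^{-\beta}$. The function maximized in (\ref{psi}) becomes $\Phi_\beta F(\epsilon)$, where
\[
F(\epsilon)=\theta\left(\frac{\epsilon}{\epsilon_0}\right)^{\beta/\theta}+(1-\theta)\left(\frac{1-\epsilon}{1-\epsilon_0}\right)^{1/(1-\theta)} .
\]
We have $F(\epsilon_0)=1$ and
\[
F'(\epsilon)=(1+\beta)\left[\left(\frac{\epsilon}{\epsilon_0}\right)^{\beta/\theta-1}-\left(\frac{1-\epsilon}{1-\epsilon_0}\right)^{\theta/(1-\theta)}\right].
\]
The sign of $F'$ is opposite to that of
\[
\Lambda(\epsilon)=\left(1-\frac\beta\theta\right)\ln\frac{\epsilon}{\epsilon_0}+\frac{\theta}{1-\theta}\ln\frac{1-\epsilon}{1-\epsilon_0}.
\]
Since $\beta<\theta$, the function $\Lambda$ is concave. It vanishes at $\epsilon_0$, and
\[
\Lambda'(\epsilon_0)=(1+\beta)\left(\frac1\beta-e-\frac1{e-1}\right)>0 .
\]
Thus $F$ increases up to $\epsilon_0$, then decreases, and then increases again. Its maximum is $\max\{1,F(1)\}$.

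The function $\beta\ln(1+1/\beta)$ is increasing, and its value at $0.21$ is less than $0.3678<1/e$. Therefore
\[
F(1)=\exp\bigl(e\beta\ln(1+1/\beta)-1\bigr)\le1 .
\]
Hence $\Psi=\Phi_\beta$, and Lemma \ref{converse} gives $\beta\kappa(r_\beta)\ge1-\Phi_\beta-r_\beta-o(1)=\beta\kappa_\beta-o(1)$.

(b) With $\beta=\theta=1/2$ and $z=1$, we have $\Psi=\max_\epsilon(\epsilon+(1-\epsilon)^2)/2=1/2$. This gives the lower bound. The upper bound follows by convexity from (a) and Lemma \ref{bloom}(c), because $\kappa_{0.21}<1.003<1.8(1-2\bar r)$.

(c) This follows from Lemma \ref{bloom}(c). \qed

The exact limit for $\bar r<r<1/2$ is not determined here.

\section{Encoder memory for decoders with look-ahead}

By Theorems \ref{th:triple} and \ref{th:all}, the rate $\alpha$ needs $\Theta(k2^{-k})$ state bits per line, however much of the past the decoder remembers. The factor $k$ disappears if the decoder can also wait for one more word.

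\begin{theorem}\label{th:look}
There is an absolute constant $C$ with the following property. For all large $k$, all $p\ne q$ and all $\eta>0$, there are $(n,M,K)$ codes of arbitrarily large length with
\[
\log_2M\ge(\alpha(p,q)-\eta)n,\qquad\log_2K\le C2^{-k}n,
\]
in which any three consecutive words determine the message of the middle one.
\end{theorem}

\noindent(Proof of Theorem \ref{th:look})
Let $(X,Y)$ be as in Lemma \ref{uniform}, of large length $n_0$. We first partition the transition free pairs into product sets, using the protocol of \cite{HaW}.

Two players start with the sets $\occ(x)^*$ and $\occ(y)$ and take turns. For each turn they share a fresh infinite list of independent uniform subsets of all possible occurrences. If the current player's set is empty, that player announces $0$ and the protocol stops. Otherwise the player announces the first index $i\ge1$ whose subset contains this set. The other player then intersects his or her own set with that subset. A common element is never removed, so the protocol can stop only on a transition free pair.

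Write each announcement $i$ in a prefix code of length at most $2\log_2(i+1)+1$. For a set of size $v\ge1$, the index has mean $2^v$, so the expected length is at most $2v+3\le5v$. If the sets are disjoint, each element of the listener's set survives a turn with probability $1/2$. The expected length of the whole transcript is then at most $1+10(|\occ(x)|+|\occ(y)|)$.

By averaging and Lemma \ref{uniform}, we can fix the lists so that the protocol stops on every transition free pair and its transcript $S=\tau(X,Y)$ satisfies $H(S)=O(2^{-k})n_0$. Each announcement depends only on the speaker's word and on earlier announcements. Hence the pairs with transcript $s$ form a product set ${\cal A}_s\times{\cal B}_s$ of transition free pairs.

Extend $(X,Y)$ to a Markov chain $X,Y,Y'$ in which $(Y,Y')$ has the same law as $(X,Y)$, and put $S'=\tau(Y,Y')$. Then $S$ and $S'$ have the same law and are conditionally independent given $Y$. Consequently,
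\begin{equation}\label{lookrate}
H(Y,S'|S)=H(Y|S)+H(S|X)\ge H(Y,S|X)=H(Y|X)\ge\alpha n_0\ln2 .
\end{equation}

As in Theorem \ref{th:triple}, approximate $P_{SYS'}$ by a rational law on the same support with $P_S=P_{S'}$, and use $N$ tracks with separators. The states are the members of $T_S$. In state $\mathbf s$, the messages index the pairs $(\mathbf y,\mathbf s')$ that match $\mathbf s$. The encoder sends $\mathbf y$ and moves to $\mathbf s'$. Thus
\[
\ln K=NH(S)+O(\ln N),\qquad\ln M=NH(Y,S'|S)+O(\ln N),
\]
where the error terms refer to $N\to\infty$. By (\ref{lookrate}), these values satisfy the stated bounds when $n_0$ is large, the approximation is close, and $N$ is large.

On each track, two consecutive words lie in ${\cal A}_s\times{\cal B}_s$, where $s$ is the state symbol between them. They are therefore transition free, and $\tau$ recovers $s$ from them. Three consecutive bus words thus reveal $(\mathbf s,\mathbf y,\mathbf s')$, and hence the middle message. \qed

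\end{document}
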